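\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Newton Systems of Inexact Feasible Quantum Interior Point Methods Are No Harder than Active-Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact feasible quantum interior point method (IF-QIPM) for linearly constrained quadratic optimization solves an orthogonal subspaces system (OSS) at every iteration. The condition number of the OSS can grow like the inverse of the duality gap, which makes the running time polynomial in $1/\epsilon$. We show that this condition number does not have to be paid. Every OSS reduces to polylogarithmically many regularized systems with condition number $\tO(\chi)$. The quantity $\chi$ is at most the condition parameter of a direct quantum solve, up to a constant. It is also bounded in terms of the nonsingular active-set systems of the problem, independently of the iterate, the right-hand side and the linear cost. The reduction uses no factorization and assumes neither nondegeneracy nor strict complementarity. It gives an IF-QIPM, and a classical matrix-free method, whose cost per iteration is polylogarithmic in $1/\epsilon$. We also block-encode the scaled Newton operator to constant error with $\tO(\chi)$ queries, and prove that this is optimal up to logarithmic factors.
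\end{abstract}

\noindent\textbf{Keywords:} Quantum Computing; Interior Point Method; Quadratic Optimization; Condition Number

\noindent\textbf{MSC:} 90C20; 90C51; 65F10; 81P68

\section{Introduction}
A linearly constrained quadratic optimization (LCQO) problem asks for the minimum of a convex quadratic function over a polyhedron. The class contains linear optimization (LO) and the training of support vector machines (SVMs). Its two standard solution methods lead to different linear algebra \cite{nocedal}. Active-set methods solve systems taken from a finite list, determined by the constraint matrix $A$ and the Hessian $Q$. Interior point methods (IPMs) solve Newton systems that also contain a diagonal matrix, whose entries tend to zero and to infinity.

Quantum IPMs (QIPMs) pass the Newton system to a quantum linear system algorithm (QLSA) and read the answer with a quantum tomography algorithm (QTA) \cite{kp,antz}. The orthogonal subspaces system (OSS) \cite{oss,antz} keeps the iterates feasible although the answer is inexact. Wu et al.\ \cite{wu} extended the OSS to LCQO and combined it with Gondzio's inexact feasible IPM (IF-IPM) \cite{gondzio}. Their bound for one iteration is
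\begin{equation}\label{eq:old}
\tO\left(n\left(\bar\omega^2/\epsilon+\sigma_{\max}(Q)\right)\kappa_{VAQ}+n^2\right),
\end{equation}
where $\epsilon$ is the final normalized gap, $\bar\omega$ bounds the iterates, and $\kappa_{VAQ}$ depends on $A$ and $Q$. The factor $\bar\omega^2/\epsilon$ comes from the condition number of the OSS. They leave its improvement open.

The matrix really is this ill conditioned, even after the best diagonal scaling (Example~\ref{ex}). However, the solver knows the diagonal matrix responsible for the trouble, and it is free to solve systems with other diagonals. We therefore ask: \emph{using only products with, or block-encodings of, $A$ and $Q$, is the OSS any harder to solve than the worst active-set system of the same problem?}

Up to logarithmic factors, the answer is no. We define a measure $\chi$ of a single Newton system, and bound it by a measure $\chi^*$ of the active-set systems that depends only on $A$ and $Q$. We replace \eqref{eq:old} by $\tO(n\chi+n^2)$, where $\bar\omega$ and $1/\epsilon$ now appear only inside logarithms (Theorems~\ref{thm:solve} and~\ref{thm:ipm}). Without tomography, the scaled Newton operator can be block-encoded with $\tO(\chi)$ queries, and linear dependence on $\chi$ is necessary (Theorem~\ref{thm:block}). To our knowledge, the result is new even for classical computation with $Q=0$. There it solves the Newton system for a positive diagonal matrix $D$ with
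\[
\tO\left(\|A\|\,\|D^{-1}A^T(AD^{-1}A^T)^{-1}\|\right)
\]
matrix-vector products. The displayed product of norms is bounded uniformly in $D$, whereas the usual conjugate gradient bound is $\tO(\kappa(A)\sqrt{\kappa(D)})$.

Earlier work treats the ill conditioning in three ways. The first is to precondition with a maximum weight basis \cite{mot,lu}. This gives a bound independent of the iterate, but a basis must be selected and factored as the iterate changes. The second is to change the outer algorithm. For LO, iterative refinement leads to reported quantum bounds of $\tO(n^{1.5}L\bar\chi^2)$ with basis preconditioning \cite{improve} and $\tO(n^{1.5}L\kappa_0)$ without it \cite{optscale}; see the survey \cite{review}. Here $L$ is the input length, $\bar\chi$ is a basis condition number, and $\kappa_0$ is the condition number of the first Newton matrix. The latter bound needs the refining problems to remain as well behaved as the first one, and Graven and Nannicini \cite{graven} show that solutions of refining problems can grow exponentially. Variable fixing also gives LO algorithms governed by the constraint matrix \cite{dnv,cole}. None of these outer schemes lowers the cost of a given Newton system. The third way is to use the diagonal structure inside the solver. The quantum preconditioner of \cite{tong} removes the dependence on the norm of an easily inverted summand, but its cost still depends on the smallest singular value of the preconditioned matrix. Closest in aim to this paper is the iterative method of Bobrovnikova and Vavasis \cite{bv} for weighted least squares. Its accuracy is independent of the weights, but it works on an enlarged system whose size is quadratic in the number of weight layers.

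Our ingredients have precedents. The auxiliary systems are primal-dual regularized Newton systems \cite{altman,friedlander}, with the Hessian damped as well. Geometric chains of shifts are used, for instance, in spectral sparsification \cite{kapralov}. The uniform boundedness of weighted pseudoinverses is classical \cite{stewart,todd,bental}, and Forsgren and Sporre \cite{forsgren} extended it to quadratic optimization. The new step is Lemma~\ref{lem:key}, which turns such a norm bound into a bound on the running time.

Section~\ref{sec:prelim} recalls the IF-IPM and the OSS. Section~\ref{sec:main} presents the solver, its complexity and the lower bound. Section~\ref{sec:svm} treats SVMs, and Section~\ref{sec:disc} discusses limitations. Two technical proofs are given in the Appendix.

\section{Preliminary}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa(\cdot)$ for the condition number, and $e$ for the all-one vector. We put $X=\diag(x)$ and $S=\diag(s)$. The upper left block of a $2\times2$ block matrix $T$ is $[T]_{11}$. The number $\nnz=\cO(n^2)$ is $n$ plus the number of nonzeros of $A$ and $Q$.

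A unitary is a block-encoding of $T$ with normalization $\alpha$ and error $\eta$ if $\alpha$ times its upper left block is within $\eta$ of $T$. We assume block-encodings of $A$ and $Q$ with known normalizations $\alpha_A\ge\|A\|$ and $\alpha_Q\ge\|Q\|$. As in \cite{wu}, quantum random access memory (QRAM) is available, so the Frobenius norms are always admissible normalizations \cite{gslw}. Quantum cost counts gates and calls to these oracles. Classical cost counts exact arithmetic operations. The symbol $\tO$ hides polylogarithmic factors in $n$, in the inverse failure probability, and in the number $\Omega$ defined in \eqref{eq:Omega}.

\subsection{IPMs for LCQO}
\begin{Definition}[LCQO Problem]
Let $A\in\R^{m\times n}$ with $1\le m<n$, let $b\in\R^m$ and $c\in\R^n$, and let $Q\in\R^{n\times n}$ be symmetric positive semidefinite. The problem is
\[
\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0 .
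\]
A triple $(x,y,s)$ is interior feasible if $Ax=b$, $A^Ty+s-Qx=c$ and $x,s>0$. Its normalized gap is $\mu=x^Ts/n$. It belongs to $\mathcal N_2(\theta)$ if moreover $\|XSe-\mu e\|\le\theta\mu$.
\end{Definition}

We use the following convergence result as a black box.

\begin{Proposition}[\cite{gondzio}]\label{prop:gondzio}
There are absolute constants $\theta,\beta,\delta\in(0,1)$ with the following property. Start in $\mathcal N_2(\theta)$ with normalized gap $\mu^0$. At each iteration put $r_c=(1-\beta/\sqrt n)\mu e-XSe$, and take a full step along any direction with
\[
A\Delta x=0,\qquad \Delta s=Q\Delta x-A^T\Delta y,\qquad \|S\Delta x+X\Delta s-r_c\|\le\delta\|r_c\|.
\]
Then the iterates stay in $\mathcal N_2(\theta)$ and reach $\mu\le\epsilon$ in $\cO(\sqrt n\log(\mu^0/\epsilon))$ iterations.
\end{Proposition}

\subsection{Orthogonal Subspaces System}
We keep one structural assumption of \cite{wu}.

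\begin{Assumption}\label{ass}
The constraint matrix is $A=\begin{bmatrix}I&A_N\end{bmatrix}$.
\end{Assumption}

For $w\in\R^n$, let $w_B$ be its first $m$ entries and $w_N$ the others. The columns of $V=\left[\begin{smallmatrix}A_N\\-I\end{smallmatrix}\right]$ form a basis of $\Null(A)$. We have $\|V\|=\|A\|$, and $w=-Vw_N$ for all $w\in\Null(A)$. The OSS is
\begin{equation}\label{eq:oss}
Mz=r_c,\qquad M=\begin{bmatrix}SV+XQV&-XA^T\end{bmatrix},\qquad z=(\lambda,\Delta y).
\end{equation}
For any $z$, the vectors $\Delta x=V\lambda$ and $\Delta s=Q\Delta x-A^T\Delta y$ satisfy the two equations of Proposition~\ref{prop:gondzio}. So an iteration only needs $\|Mz-r_c\|\le\delta\|r_c\|$.

\begin{Example}\label{ex}
Minimize $\frac12(x_2+x_3)^2-2(x_2+x_3)$ subject to $x_1=1$ and $x\ge0$. On the central path $x_2=x_3>1$, and $d=s_2/x_2\le\mu$. Up to signs and a permutation, $M$ is the direct sum of a scalar and $x_2\left[\begin{smallmatrix}1+d&1\\1&1+d\end{smallmatrix}\right]$. Each product $|M_{ij}(M^{-1})_{ji}|$ is a lower bound on $\kappa(M)$ and is unchanged by scaling rows and columns. One of them equals $(1+d)^2/(2d+d^2)\ge1/(2\mu)$. Hence every two-sided diagonal scaling of $M$ has condition number at least $1/(2\mu)$.
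\end{Example}

Put $D=X^{-1}S$, $H=Q+D$ and $f=X^{-1}r_c$. Then \eqref{eq:oss} reads $HV\lambda-A^T\Delta y=f$. Its solution is $\Delta x=Zf$, $\Delta y=-Y^Tf$, where
\[
Z=V(V^THV)^{-1}V^T,\qquad Y=H^{-1}A^T(AH^{-1}A^T)^{-1}.
\]
The matrix $\begin{bmatrix}Z&Y\end{bmatrix}$ is the first block row of the inverse of $K=\left[\begin{smallmatrix}H&-A^T\\A&0\end{smallmatrix}\right]$. We use the standard identities
\begin{equation}\label{eq:id}
ZH+YA=I,\quad ZA^T=0,\quad AY=I,\quad ZHZ=Z,\quad 0\preceq Z\preceq D^{-1}.
\end{equation}
The proofs also use $F=Q^{1/2}$, for which $\|ZF\|^2=\|ZQZ\|$. The algorithms never use $F$.

\begin{Definition}\label{def:chi}
The condition measure of the Newton system is
\[
\chi=\chi(D)=1+\alpha_A\|Y\|+\alpha_Q\|ZQZ\|.
\]
\end{Definition}

On the central path, $Y$ is the derivative of $x(\mu)$ with respect to $b$. The measure contains neither $\|Z\|$ nor the lower right block of $K^{-1}$, both of which can diverge as $\mu\to0$.

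\section{Inexact Feasible IPM with a Sweep of Regularized Systems}\label{sec:main}
We first reduce the OSS to a sequence of regularized systems. We then solve these with QLSAs and bound $\chi$. Finally we give a version without tomography and a matching lower bound.

\subsection{Reduction of the OSS}
For $\rho>0$ let $R^*_\rho=\rho Z(I+\rho Z)^{-1}$. Then
\begin{equation}\label{eq:tele}
(I+\rho Z)(I+R^*_\rho)=I+2\rho Z .
\end{equation}
Thus a product of factors $I+R^*_\rho$ telescopes when $\rho$ is halved repeatedly, and over a long enough range it is nearly a multiple of $Z$. Applying $R_\rho^*$ still involves the exact constraint $A\Delta x=0$ and the possibly huge matrix $Q/\rho$. We replace the constraint by a penalty and cap the weight of $Q$. For parameters $a,q>0$, define
\begin{equation}\label{eq:R}
R_\rho=\Big(I+\frac1\rho D+\frac{q}{1+\rho q}\,Q+a^2A^TA\Big)^{-1},
\qquad
\tau=\frac{\|Y\|^2}{a^2}+\frac{\|ZQZ\|}{q}.
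\end{equation}
When $Q=0$, all terms containing $q$ are omitted.

A bound on $\|R_\rho-R^*_\rho\|$ would not be enough, because each later factor may double an error. The next lemma shows that the error is small even after multiplication by $I+\rho Z$, which accounts for all the later factors.

\begin{Lemma}\label{lem:key}
For every $\rho>0$,
\[
\|(I+\rho Z)(R_\rho-R_\rho^*)\|\le\tau
\qquad\text{and}\qquad
\|D^{1/2}(R_\rho-R^*_\rho)\|\le\sqrt{\rho\tau}.
\]
\end{Lemma}

\begin{proof}
Let $t=1/(1+\rho q)$, so that $qt=(1-t)/\rho$ and
\[
G:=R_\rho^{-1}=I+\rho^{-1}(H-tQ)+a^2A^TA.
\]
Fix $u\in\R^n$. Put $w=R_\rho u$, $w^*=R^*_\rho u$ and $g=w-w^*$, and define $\gamma\ge0$ by
\[
\gamma^2=a^2\|Aw\|^2+qt^2\|Fw\|^2 .
\]

From $Gw=u$ we get $Hw=\rho(u-w)+tQw-\rho a^2A^TAw$. By \eqref{eq:id},
\[
w=ZHw+YAw=\rho Z(u-w)+tZQw+YAw .
\]
Subtracting $w^*=\rho Z(u-w^*)$ gives $(I+\rho Z)g=YAw+t(ZF)Fw$. Since $Z\succeq0$, the Cauchy--Schwarz inequality yields
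\begin{equation}\label{eq:one}
\|g\|\le\|(I+\rho Z)g\|\le\sqrt\tau\,\gamma .
\end{equation}

The formula $w^*=\rho Z(u-w^*)$ and \eqref{eq:id} also give $Aw^*=0$ and $w^{*T}Hw^*=\rho(u-w^*)^Tw^*$. Hence $w^{*T}Gw^*=u^Tw^*-(t/\rho)\|Fw^*\|^2$, and
\[
g^TGg=u^Tw-2u^Tw^*+w^{*T}Gw^*=u^Tg-(t/\rho)\|Fw^*\|^2 .
\]
Expanding $g^TGg$ and using $Ag=Aw$, we obtain
\[
u^Tg=\|g\|^2+\frac{g^TDg}{\rho}+a^2\|Aw\|^2+\frac{(1-t)\|Fg\|^2+t\|Fw^*\|^2}{\rho}.
\]
The last numerator equals $t(1-t)\|Fw\|^2+\|(1-t)Fg-tFw^*\|^2$, and $t(1-t)/\rho=qt^2$. Therefore
\begin{equation}\label{eq:two}
\rho^{-1}g^TDg+\gamma^2\le u^Tg\le\|u\|\,\|g\| .
\end{equation}

Together, \eqref{eq:one} and \eqref{eq:two} give $\gamma\le\sqrt\tau\|u\|$. Then \eqref{eq:one} gives the first claim and $\|g\|\le\tau\|u\|$. Substituting this into \eqref{eq:two} gives the second claim.
\end{proof}

We call one pass through the values of $\rho$ a \emph{sweep}.

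\begin{Lemma}\label{lem:sweep}
Let $\rho_j=2^{-j}\rho_0$ and $r\in\R^n$. Let $u_0=r/\rho_0$ and $u_j=(I+R_{\rho_j})u_{j-1}$ for $j=1,\dots,p$. If $p\tau\le1/8$ and $\rho_p\|Z\|\le1/8$, then
\[
\|u_p-Zr\|\le\tfrac13\|Zr\|+2\|r\|/\rho_0 .
\]
\end{Lemma}

\begin{proof}
Let $v_j=(I+\rho_jZ)u_j$. Then $\|u_j\|\le\|v_j\|$ and $v_0=Zr+r/\rho_0$. By \eqref{eq:tele},
\[
v_j-v_{j-1}=(I+\rho_jZ)(R_{\rho_j}-R^*_{\rho_j})u_{j-1},
\]
so Lemma~\ref{lem:key} gives $\|v_j-v_{j-1}\|\le\tau\|v_{j-1}\|$. It follows that
\[
\|v_p-v_0\|\le((1+\tau)^p-1)\|v_0\|\le0.14\|v_0\|.
\]
Also $\|u_p-v_p\|=\|\rho_pZu_p\|\le\|v_p\|/8\le0.15\|v_0\|$. Thus $\|u_p-v_0\|\le\|v_0\|/3$, and the claim follows from the formula for $v_0$.
\end{proof}

Algorithm~\ref{alg} repeats the sweep on the current residual. In it, $P$ is the orthogonal projector onto $\Null(A)$, and $\ell$ is the least integer such that $\Omega=2^\ell$ satisfies
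\begin{equation}\label{eq:Omega}
\Omega\ge\max\{8,\ 1/\delta,\ \alpha_A,\ \alpha_Q,\ \|D\|,\ \|D^{-1}\|,\ \kappa(X)\}.
\end{equation}

\begin{algorithm}[H]
\caption{Sweep solver for the OSS}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x,s>0$, $r_c\in\R^n$, $\delta\in(0,1)$ and $a,q>0$.
\STATE $f\gets X^{-1}r_c$, \ $\lambda\gets0$, \ $\rho_0\gets\Omega^9$, \ $p\gets11\ell$
\FOR{$k=1,\dots,5\ell$}
\STATE $u\gets(f-HV\lambda)/\rho_0$
\FOR{$j=1,\dots,p$}
\STATE $u\gets u+R_{\rho_j}u$, where $\rho_j=2^{-j}\rho_0$
\ENDFOR
\STATE $\lambda\gets\lambda-(Pu)_N$
\ENDFOR
\RETURN $z=(\lambda,\Delta y)$ with $\Delta y=(HV\lambda-f)_B$
\end{algorithmic}
\end{algorithm}

\begin{Proposition}\label{prop:alg}
Suppose that
\begin{equation}\label{eq:aq}
a\ge15\sqrt\ell\,\|Y\|,\qquad q\ge225\,\ell\,\|ZQZ\|,
\end{equation}
and that every product $R_{\rho_j}u$ or $Pu$ is computed with error at most $4^{-p}\|u\|$. Then Algorithm~\ref{alg} returns $z$ with $\|Mz-r_c\|\le\delta\|r_c\|$.
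\end{Proposition}

\begin{proof}
By homogeneity assume $\|f\|=1$. We have $\|Z\|\le\Omega$, $\|H\|\le2\Omega$ and $\|V\|\le\Omega$. Moreover $p\tau\le22/225$ and $\rho_p=\Omega^{-2}$, so Lemma~\ref{lem:sweep} applies.

Let $\xi=Zf-V\lambda\in\Null(A)$ be the error before a sweep. Suppose that $\|\xi\|\le\Omega$, which holds initially. The residual $r=f-HV\lambda$ satisfies $Zr=\xi$, because $ZHV=V$. It also satisfies $\|r\|\le1+4\Omega^2$, so $\|u_0\|\le5\Omega^{-7}$. With exact products, the next error would be $\xi-Pu_p=P(\xi-u_p)$. By Lemma~\ref{lem:sweep}, its norm would be at most
\[
\tfrac13\|\xi\|+10\,\Omega^{-7}\le\tfrac13\|\xi\|+\tfrac16\Omega^{-5}.
\]

Let $\tilde u_j$ be the computed vectors. Since $\|R_\rho\|\le1$, induction gives $\|\tilde u_j\|\le3^j\|u_0\|$ and $\|\tilde u_j-u_j\|\le4^{-p}3^j\|u_0\|$. The computed projection is therefore within $2(3/4)^p\|u_0\|$ of $Pu_p$. This changes $V\lambda$ by at most $10(3/4)^p\Omega^{-6}\le\Omega^{-5}/6$. Hence the next error has norm at most $\frac13\|\xi\|+\frac13\Omega^{-5}$, which is again at most $\Omega$. After $5\ell$ sweeps,
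\[
\|\xi\|\le3^{-5\ell}\Omega+\tfrac12\Omega^{-5}\le\Omega^{-5}.
\]

Finally, let $y^*=-Y^Tf$. Then $HV\lambda-f=A^Ty^*-H\xi$. By Assumption~\ref{ass}, $\Delta y=y^*-(H\xi)_B$, and so
\[
Mz-r_c=X\left(A^T(H\xi)_B-H\xi\right).
\]
The vector in parentheses has norm at most $(1+\Omega)\,2\Omega\cdot\Omega^{-5}\le4\Omega^{-3}$. Also $\|X\|=\|X\|\,\|f\|\le\Omega\|r_c\|$. Thus $\|Mz-r_c\|\le4\Omega^{-2}\|r_c\|\le\delta\|r_c\|$.
\end{proof}

\subsection{IF-QIPM for LCQO}
Let $\Lambda=(I+\rho^{-1}D)^{-1/2}$, a diagonal matrix with entries in $(0,1)$. The products in Algorithm~\ref{alg} are obtained from the symmetric matrices
\[
T_\rho=\begin{bmatrix}I+\frac{q}{1+\rho q}\Lambda Q\Lambda&a\Lambda A^T\\ aA\Lambda&-I\end{bmatrix},
\qquad
T_P=\begin{bmatrix}I&aA^T\\aA&0\end{bmatrix}.
\]

\begin{Proposition}\label{prop:T}
We have $R_\rho=\Lambda[T_\rho^{-1}]_{11}\Lambda$, $P=[T_P^{-1}]_{11}$ and $\|T_\rho^{-1}\|\le1$. Both $T_\rho$ and $T_P$ have block-encodings with normalization
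\[
\alpha_T=\cO(1+a\alpha_A+q\alpha_Q)
\]
that use $\cO(1)$ queries to $A$ and $Q$. If $a\ge\|Y\|$, then $\|T_P^{-1}\|\le2$. In that case each product required by Proposition~\ref{prop:alg} can be computed, with high probability, at quantum cost $\tO(n\alpha_T)$ and classical cost $\tO(\nnz)$.
\end{Proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:be}.
\end{proof}

The bounds on $T_\rho$ do not involve $\rho$ or $D$. The spread of $D$ determines only how many systems are solved.

\begin{Theorem}\label{thm:solve}
Let $x,s>0$, $r_c\in\R^n$ and $\delta\in(0,1)$. Without knowledge of $\chi$, a vector $z$ with $\|Mz-r_c\|\le\delta\|r_c\|$ can be computed
\begin{enumerate}
\item[(a)] with high probability, at quantum cost $\tO(n\chi)$ and classical cost $\tO(\nnz)$;
\item[(b)] deterministically, with $\tO\big(1+\alpha_A\|Y\|+\sqrt{\alpha_Q\|ZQZ\|}\big)$ classical products with $A$, $A^T$ and $Q$, and $\cO(n)$ further operations per product.
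\end{enumerate}
In (b), $\alpha_A$ and $\alpha_Q$ may be any known upper bounds on $\|A\|$ and $\|Q\|$.
\end{Theorem}

\begin{proof}
For (a), run Algorithm~\ref{alg} for $\Gamma=1,2,4,\dots$ with
\[
a=15\sqrt\ell\,\Gamma/\alpha_A,\qquad q=225\,\ell\,\Gamma/\alpha_Q.
\]
Then $\alpha_T=\cO(\ell\Gamma)$. Give each of the $\cO(\ell^2)$ products the budget of Proposition~\ref{prop:T}. Test the residual of the output classically, and stop when the test is passed. Once $\Gamma\ge\chi$, condition \eqref{eq:aq} holds and Proposition~\ref{prop:alg} applies. The quantum costs form a geometric series with sum $\tO(n\chi)$. By \eqref{eq:id}, $Y=(I-ZH)\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ and $ZQZ\preceq Z$. Hence $\chi=\Omega^{\cO(1)}$, and there are $\cO(\ell)$ runs.

For (b), use the same doubling with $q=225\,\ell\,\Gamma^2/\alpha_Q$. Condition \eqref{eq:aq} holds once $\Gamma$ exceeds both $\alpha_A\|Y\|$ and $\sqrt{\alpha_Q\|ZQZ\|}$. Apply $R_\rho$ by running conjugate gradients on $\Lambda R_\rho^{-1}\Lambda$, whose eigenvalues lie in $[1,1+450\,\ell\,\Gamma^2]$. Apply $P$ by running conjugate gradients on $AA^T$. Since $AY=I$, this matrix has condition number at most $\|A\|^2\|Y\|^2\le\Gamma^2$. Each product thus needs $\tO(\Gamma)$ iterations.
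\end{proof}

\begin{Remark}\label{rem:rows}
The identity block of $A$ is needed only to read off $\lambda$ and $\Delta y$, and $Z$ depends on $A$ only through $\Null(A)$. In $R_\rho$, $T_\rho$, $T_P$, $Y$ and $\chi$, one may therefore use any full row rank matrix with the same null space. One then enlarges $\Omega$, if necessary, so that it also bounds the normalization of that matrix and the norm of its pseudoinverse.
\end{Remark}

\subsubsection{Bound for $\chi$ by the OSS}
\begin{Lemma}\label{lem:never}
We have $\chi\le1+\|X\|\,(\alpha_A+\alpha_Q\|V\|)\,\|M^{-1}\|$.
\end{Lemma}
\begin{proof}
For every $f$, the vector $M^{-1}Xf=(\lambda,\Delta y)$ satisfies $V\lambda=Zf$ and $\Delta y=-Y^Tf$. So $\|Y\|\le\|X\|\,\|M^{-1}\|$ and $\|ZQZ\|\le\|Z\|\le\|V\|\,\|X\|\,\|M^{-1}\|$.
\end{proof}

The cost bound for a QLSA applied to $M$ is $\|M^{-1}\|$ times the normalization of its block-encoding. In the construction of \cite{wu}, this normalization is at least $\|X\|(\|A\|_F+\|Q\|_F\|V\|)$; the bound \eqref{eq:old} does not display these norms of the data. By Lemma~\ref{lem:never}, Theorem~\ref{thm:solve}(a) is never worse than that direct solve by more than logarithmic factors.

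\subsubsection{Bound for $\chi$ by active-set systems}
For $J\subseteq\{1,\dots,n\}$, an active-set method that fixes the variables outside $J$ works with
\[
K_J=\begin{bmatrix}Q_{JJ}&-A_J^T\\A_J&0\end{bmatrix},
\]
where $A_J$ consists of the columns of $A$ in $J$. Let $\mathcal J$ be the family of sets $J$ for which $K_J$ is nonsingular. For $J\in\mathcal J$, let $\begin{bmatrix}Z_J&Y_J\end{bmatrix}$ be the first block row of $K_J^{-1}$, padded with zeros outside $J$. Define
\[
\chi^*=1+\alpha_A\max_{J\in\mathcal J}\|Y_J\|+\alpha_Q\max_{J\in\mathcal J}\|Z_J\|
\ \le\ 1+(\alpha_A+\alpha_Q)\max_{J\in\mathcal J}\|K_J^{-1}\| .
\]
The right-hand side is, up to logarithmic factors, the QLSA cost bound for the worst nonsingular active-set system.

\begin{Lemma}\label{lem:active}
For every positive diagonal matrix $D$, we have $\chi(D)\le\chi^*$.
\end{Lemma}
\begin{proof}
The argument adapts the convex combination formula for weighted least squares \cite{bental,forsgren}. It is given in Appendix~\ref{app:active}.
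\end{proof}

Singular active-set systems do not enter $\chi^*$. In Example~\ref{ex}, $\chi^*=4$ with Frobenius normalizations. For LO, $\chi^*=1+\alpha_A\max\|A_J^{-1}\|$, where the maximum is over the bases of $A$. We can now state the complexity of the whole method.

\begin{Theorem}\label{thm:ipm}
Let Assumption~\ref{ass} hold, and let a point of $\mathcal N_2(\theta)$ be given, with $\theta$ as in Proposition~\ref{prop:gondzio}. The IF-QIPM that solves each OSS by Theorem~\ref{thm:solve}(a) returns an exactly feasible classical solution with $x^Ts\le n\epsilon$ in $\cO(\sqrt n\log(\mu^0/\epsilon))$ iterations. With high probability, every iteration costs
\[
\tO(n\chi^*+\nnz).
\]
The hidden factor is polylogarithmic in $n,\alpha_A,\alpha_Q,\bar\omega$ and $1/\epsilon$, where $\bar\omega$ is the largest entry of $x$ and $s$ over the run.
\end{Theorem}

\begin{proof}
Before termination, $x_js_j\ge(1-\theta)\epsilon$ for all $j$. Hence each of
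\[
\frac{s_j}{x_j}=\frac{s_j^2}{x_js_j},\qquad
\frac{x_j}{s_j}=\frac{x_j^2}{x_js_j},\qquad
\frac{x_i}{x_j}=\frac{x_is_j}{x_js_j}
\]
is at most $\bar\omega^2/((1-\theta)\epsilon)$. So $\Omega=\cO(1+\alpha_A+\alpha_Q+\bar\omega^2/\epsilon)$ throughout. Combine Proposition~\ref{prop:gondzio}, Theorem~\ref{thm:solve}(a) and Lemma~\ref{lem:active}, and take a union bound over the iterations.
\end{proof}

With Theorem~\ref{thm:solve}(b) instead, the same proof gives a classical IF-IPM that uses $\tO(\sqrt n\,\chi^*)$ matrix-vector products in total and no factorization.

\subsection{Block-encoding of the Newton Operator}
Algorithm~\ref{alg} reads out a vector after every solve. The next theorem shows that the gain does not depend on this. Let $\Pi=D^{1/2}ZD^{1/2}$, so that the scaled Newton direction is
\[
D^{1/2}\Delta x=\Pi\,(XS)^{-1/2}r_c .
\]
For LO, $\Pi$ is the orthogonal projector onto $\Null(AD^{-1/2})$. In this subsection $A$ and $Q$ are available only through their block-encodings, and $\ell$ is given by \eqref{eq:Omega} with $\delta=\eta/4$.

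\begin{Theorem}\label{thm:block}
\begin{enumerate}
\item[(a)] Given $\Gamma\ge\chi$ and $\eta\in(0,1)$, one can implement a block-encoding of $\Pi$ with normalization $\cO(\ell)$ and error $\eta$ using $\tO(\Gamma/\eta^2)$ queries. If $Q=0$, then $\tO(\Gamma/\eta)$ queries suffice.
\item[(b)] There is an absolute constant $c_0>0$ such that the following holds for all $\Gamma\ge1$. Suppose a circuit, which may depend on $D$, block-encodes $\Pi$ with normalization $\nu$ and error $1/8$ whenever $n=2$, $\alpha_A=\alpha_Q=2$ and $\chi\le4\Gamma$. Then it makes at least $c_0\Gamma/\nu$ queries to $A$ for some $D$, and at least $c_0\Gamma/\nu$ queries to $Q$ for some $D$. In both cases $\Gamma^{-2}I\preceq D\preceq I$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Take $\rho_j$ and $p$ from Algorithm~\ref{alg}. Put $Z_j=Z(I+\rho_jZ)^{-1}$ and
\[
W_j^*=\rho_j^{-1/2}D^{1/2}R^*_{\rho_j},\qquad W_j=\rho_j^{-1/2}D^{1/2}R_{\rho_j}.
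\]
Since $Z_j-Z_{j-1}=\rho_jZ_jZ_{j-1}$, we have
\[
\Pi=\frac1{\sqrt2}\sum_{j=1}^pW_j^*(W^*_{j-1})^T+D^{1/2}(Z_0+Z-Z_p)D^{1/2}.
\]
Here $0\preceq Z_0\preceq\rho_0^{-1}I$ and $0\preceq Z-Z_p\preceq\rho_pZ^2$. Also $ZDZ\preceq Z$, so $\|D^{1/2}Z\|^2\le\Omega$. The last term therefore has norm at most $2/\Omega\le\eta/2$.

From $ZDZ\preceq Z$ we get $(W_j^*)^TW_j^*\preceq\rho_jZ(I+\rho_jZ)^{-2}\preceq I$. By Proposition~\ref{prop:T},
\begin{equation}\label{eq:W}
W_j=(I-\Lambda^2)^{1/2}[T_{\rho_j}^{-1}]_{11}\Lambda ,
\end{equation}
so $\|W_j\|\le1$ as well. Lemma~\ref{lem:key} gives $\|W_j-W_j^*\|\le\sqrt\tau$. Replacing every $W_j^*$ by $W_j$ thus changes the sum by at most $\sqrt2\,p\sqrt\tau\le16\,\ell\sqrt\tau$. This is at most $\eta/2$ for
\[
a=(64\ell/\eta)\,\Gamma/\alpha_A,\qquad q=(64\ell/\eta)^2\,\Gamma/\alpha_Q .
\]

Since $\|T_{\rho_j}^{-1}\|\le1$, singular value transformation block-encodes $T_{\rho_j}^{-1}$ with normalization $\cO(1)$ and error $\eta'$ using $\cO(\alpha_T\log(\alpha_T/\eta'))$ queries \cite{gslw}. Take $\eta'$ to be a small multiple of $\eta/p$. Products and a linear combination of the matrices \eqref{eq:W} then block-encode $\Pi$ with normalization $\cO(p)$ and error $2\eta$. Halving $\eta$ proves (a).

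(b) Let $t\in\{0,1/\Gamma\}$, and consider two pairs of instances.

In the first pair, $A=\begin{bmatrix}1&t\end{bmatrix}$, $Q=0$ and $D=\diag(1,\Gamma^{-2})$. Then $Y=(1,\Gamma^2t)^T/(1+\Gamma^2t^2)$ has norm at most $\Gamma$. The matrix $\Pi$ projects onto the line orthogonal to $(1,\Gamma t)$, so its two values differ by $1/\sqrt2$.

In the second pair, $A=\begin{bmatrix}1&0\end{bmatrix}$, $Q=\diag(1,t)$ and $D=\Gamma^{-1}I$. Then $\|Y\|=1$ and $\|ZQZ\|\le\Gamma/4$. The two values of $\Pi=\diag(0,1/(1+\Gamma t))$ differ by $1/2$.

All four instances have $\chi\le4\Gamma$. For $E=A/2$ or $E=Q/2$, use the oracle
\[
\begin{bmatrix}E&(I-EE^T)^{1/2}\\(I-E^TE)^{1/2}&-E^T\end{bmatrix}.
\]
It is a Lipschitz function of $E$ for $\|E\|\le1/\sqrt2$. Within each pair, one oracle changes by $\cO(1/\Gamma)$ and the other does not change. Replacing the queries one at a time, as in \cite{bbbv}, shows that a circuit with $k$ queries to the changing oracle changes by $\cO(k/\Gamma)$. Its upper left block must change by at least $(1/2-2/8)/\nu$. Hence $k\ge c_0\Gamma/\nu$.
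\end{proof}

\section{Application to Support Vector Machines}\label{sec:svm}
Let $\phi_1,\dots,\phi_n$ be data points, not all equal, with $\|\phi_i\|\le r$. Let $\zeta_i\in\{-1,1\}$ be their labels, and suppose that both labels occur. The formulation in \cite{wu} splits the free offset into two nonnegative variables. The two dual slacks then sum to zero, so it has no interior feasible point. We use instead the dual of the $\ell_1$-norm soft margin problem \cite{cortes}, with penalty $C>0$:
\begin{equation}\label{eq:svm}
\min\ \tfrac12\Big\|\sum_i\zeta_iv_i\phi_i\Big\|^2-e^Tv
\quad\text{s.t.}\quad v+v'=Ce,\quad\zeta^Tv=0,\quad v,v'\ge0 .
\end{equation}
This problem has interior feasible points. One pivot on $v_1$ and a reordering put it in the form of Assumption~\ref{ass}. Following Remark~\ref{rem:rows}, we run the sweeps with
\[
A=\begin{bmatrix}I&I\\ \zeta^T/\sqrt n&0\end{bmatrix}.
\]
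This is a sparse matrix with $0/1$ entries plus one row of unit norm, so $\alpha_A=\cO(1)$. With the Gram matrix in QRAM, $\alpha_Q=\|Q\|_F\le nr^2$.

Let $h>0$ be the least value of $\|\sum_iw_i\phi_i\|$ over unit vectors $w$ with $e^Tw=0$ whose support indexes affinely independent points. Taking two distinct points shows that $h\le\sqrt2\,r$.

\begin{Proposition}
For problem \eqref{eq:svm}, $\chi^*=\cO(nr^2/h^2)$.
\end{Proposition}

\begin{proof}
Let $J\in\mathcal J$. Since $A_J$ has full row rank, $J$ contains $v_i$ or $v_i'$ for every $i$. It contains both for all $i$ in a nonempty set $\mathcal F$. Vectors in $\Null(A_J)$ have $v'=-v$, $\zeta^Tv=0$, and $v$ supported on $\mathcal F$. The form $Q$ is positive definite on this space, so the points indexed by $\mathcal F$ are affinely independent. Hence $\|Z_J\|\le2/h^2$.

Fix $i_0\in\mathcal F$. To solve a system with matrix $A_J$, satisfy each of the first $n$ rows other than $i_0$ with one variable of $J$. Then satisfy the two remaining rows with $v_{i_0}$ and $v'_{i_0}$. This defines a right inverse $Y^0$ of $A$, supported on $J$, with $\|Y^0\|=\cO(\sqrt n)$. We have $Y_J=(I-Z_JQ)Y^0$ and
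\[
\|Z_JQ\|\le\|Z_JF\|\,\|F\|=\sqrt{\|Z_J\|\,\|Q\|}\le\sqrt{2n}\,r/h .
\]
So $\|Y_J\|=\cO(nr/h)$, and the claim follows.
\end{proof}

Given a starting point in $\mathcal N_2(\theta)$, Theorem~\ref{thm:ipm} solves \eqref{eq:svm} at total cost $\tO(n^{2.5}r^2/h^2)$. The penalty and the accuracy enter only through logarithms. Repeated or affinely dependent support vectors, which can make the OSS singular in the limit, do not affect the definition of $h$. We do not claim that this bound improves on the best classical SVM solvers.

\section{Discussion}\label{sec:disc}
The cost of solving the OSS is governed by $\chi$, which stays bounded along the central path of every LCQO problem, even when the condition number of the matrix diverges. This removes the polynomial dependence on the accuracy from the IF-QIPM of \cite{wu} without changing the outer method. Since Theorem~\ref{thm:solve} holds for all positive $x$ and $s$, it can be used in other feasible IPMs as well.

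The result has limits. Like other basis condition numbers, $\chi^*$ can be exponential in the input length, so Theorem~\ref{thm:ipm} is not a polynomial time bound for all inputs. A run of Algorithm~\ref{alg} makes $\cO(\ell^3)$ constant-precision quantum solves, and we make no claim of practical advantage; see \cite{binkowski} for the obstacles. The lower bound of Theorem~\ref{thm:block} concerns the block-encoding model, and not algorithms that also read the data classically. We do not know whether the dependence on $1/\eta$ in Theorem~\ref{thm:block}(a) can be made polylogarithmic while the dependence on $\chi$ stays linear.

\appendix
\section{Block-encoding and Solution of the Regularized Systems}\label{app:be}
We prove Proposition~\ref{prop:T}. The Schur complement of the block $-I$ in $T_\rho$ is $\Lambda R_\rho^{-1}\Lambda$, which gives the formula for $R_\rho$. For $v=(v_1,v_2)$,
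\[
(v_1,-v_2)^T\,T_\rho\,v=v_1^T[T_\rho]_{11}v_1+\|v_2\|^2\ge\|v\|^2,
\]
so $\|T_\rho^{-1}\|\le1$.

The equation $T_P(v_1,v_2)=(u,0)$ says that $v_1=Pu$. The eigenvalues of $T_P$ are $1$ and $\frac12(1\pm\sqrt{1+4a^2\sigma^2})$, where $\sigma$ ranges over the singular values of $A$. Since $AY=I$, we have $\sigma\ge1/\|Y\|$. For $a\ge\|Y\|$, all eigenvalues have modulus at least $(\sqrt5-1)/2>1/2$.

The entries of $\Lambda$ lie in $(0,1)$ and are computed from the stored entries of $D$. So $\Lambda$ has a block-encoding with normalization $1$. Under products and sums of block-encodings, normalizations multiply and add \cite{gslw}. This gives the bound on $\alpha_T$.

Now let $T$ be $T_\rho$ or $T_P$, and let $r$ be a vector stored in QRAM. We use two known results.
\begin{itemize}
\item If $\|T^{-1}\|\le2$, the state proportional to $T^{-1}r$ can be prepared, and $\|T^{-1}r\|$ estimated, to any fixed relative error at cost $\tO(\alpha_T)$ \cite{cgj}.
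\item A state of dimension $\cO(n)$ can be described classically, to any fixed Euclidean error, with $\tO(n)$ preparations \cite{tomography}.
\end{itemize}
Since $T^{-1}r$ is real, these give a real vector $\tilde w$ such that one of $\pm\tilde w$ is within $\frac1{10}\|T^{-1}r\|$ of $T^{-1}r$. Estimating the two norms $\|T^{-1}(r\mp T\tilde w)\|$ identifies the sign.

To raise the accuracy we use iterative refinement for linear systems, as in \cite{optscale,harkness}. Given an approximate solution $w$, compute $r-Tw$ classically, solve for the correction as above, and add it to $w$. Each round divides the error by ten. We start from $w=0$, with $r=(\Lambda u,0)$ for $T_\rho$ and $r=(u,0)$ for $T_P$. After $p$ rounds the error is at most $2\cdot10^{-p}\|u\|\le4^{-p}\|u\|$. Each round has quantum cost $\tO(n\alpha_T)$ and classical cost $\tO(\nnz)$. \qed

\section{Expansion of the Inverse over Active Sets}\label{app:active}
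We prove Lemma~\ref{lem:active}. The symmetric part of $K_J$ is positive semidefinite. So its real eigenvalues are nonnegative, and $\det K_J\ge0$. If $K_Jk=0$ or $K_J^Tk=0$ for $k=(k_1,k_2)$, then $k_1^TQ_{JJ}k_1=k^TK_Jk=0$. It follows that
\begin{equation}\label{eq:ker}
\Null(K_J)=\Null(K_J^T)=\big(\Null(Q_{JJ})\cap\Null(A_J)\big)\times\Null(A_J^T).
\end{equation}

Let $\pi_J=\prod_{i\notin J}D_{ii}$. Expanding the determinant in the entries of $D$ gives
\begin{equation}\label{eq:det}
\det K=\sum_J\pi_J\det K_J .
\end{equation}
Apply the same expansion to $K+wv^T$, and use $\det(K+wv^T)=\det K+v^T\adj(K)w$. This gives
\begin{equation}\label{eq:adj}
v^T\adj(K)\,w=\sum_J\pi_J\,v_J^T\adj(K_J)\,w_J ,
\end{equation}
where $v_J$ and $w_J$ keep the entries in $J$ and the last $m$ entries.

Take $v=(v_1,0)$ and $w=(Fw_1,w_2)$, with $v_1,w_1,w_2$ arbitrary. We claim that a singular $K_J$ contributes nothing to \eqref{eq:adj}. If its null space has dimension at least two, its adjugate is zero. Otherwise, by \eqref{eq:ker}, the adjugate is a multiple of $kk^T$, where $k=(0,k_2)$ or $k=(k_1,0)$. In the first case $v_J^Tk=0$. In the second case, $k_1$ padded with zeros satisfies $k_1^TQk_1=0$. Then $Fk_1=0$, and so $k^Tw_J=0$. This proves the claim.

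Dividing \eqref{eq:adj} by $\det K>0$, we obtain
\[
\begin{bmatrix}ZF&Y\end{bmatrix}=\sum_{J\in\mathcal J}\frac{\pi_J\det K_J}{\det K}\begin{bmatrix}Z_JF&Y_J\end{bmatrix}.
\]
By \eqref{eq:det}, this is a convex combination. Hence $\|Y\|\le\max_J\|Y_J\|$ and $\|ZF\|\le\max_J\|Z_JF\|$.

Finally, $Z_J=V_J(V_J^TQV_J)^{-1}V_J^T$, where the columns of $V_J$ are a basis of the vectors in $\Null(A)$ supported on $J$, and $Z_J=0$ if this space is trivial. So $Z_JQZ_J=Z_J$ and $\|Z_JF\|^2=\|Z_J\|$. Therefore $\|ZQZ\|\le\max_J\|Z_J\|$, and $\chi(D)\le\chi^*$. \qed

\end{document}
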